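# Mini-Batch Noise Selects the Solution: Priority Inversion in Stochastic Dynamic Barrier and Gradient Surgery Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where dynamic barrier methods for stochastic simple bilevel optimization go when the run is long compared with the batch size. Like gradient surgery in continual and multi-task learning, these methods compute the weights of the objectives from sampled gradients. We prove that the long-run weights are governed by a quadratic program built from the *covariance of the gradient noise*. This remains true as the batch size tends to infinity and the step size tends to zero.

For the SDBPG method with barrier parameter $\beta$ and batch size $N$, the outcome depends on $\beta N$. If $\beta N\to0$, the priorities are inverted: without any convexity, the iterates become stationary for the upper-level objective. For convex problems we locate the limit exactly when $\beta N\to b$. It tends to the bilevel solution as $b\to\infty$, and to the solution of the problem *with the two levels exchanged* as $b\to0$. We also prove matching non-asymptotic bounds on the lower-level error.

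The same theorem shows that mini-batch GEM eventually ignores all earlier tasks. Under proportional noise covariances, it shows that stochastic MGDA becomes stationary for the inverse-variance weighted loss.

## 1 Introduction

Simple bilevel optimization models tasks in which one objective has strict priority over another. In machine unlearning, for example, forgetting comes first and utility second [6]. The stochastic problem is

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\operatorname*{arg\,min}_{z\in\mathbb R^n} g(z),\tag{1}
$$

where $f$ and $g$ are smooth, possibly nonconvex, and known through stochastic gradients.

Dynamic barrier gradient descent (DBGD) [2, 4] enforces the priority through a multiplier computed from the current gradients. Ahmadi et al. [1] proposed the stochastic version SDBPG:

$$
\tilde\lambda_k=\Big[\beta-\frac{\langle\tilde\nabla g_k,\tilde\nabla f_k\rangle}{\|\tilde\nabla g_k\|^2+\gamma}\Big]_+,\qquad d_k=\tilde\nabla f_k+\tilde\lambda_k\tilde\nabla g_k,\qquad x_{k+1}=x_k-\eta d_k.\tag{2}
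$$

Here $\tilde\nabla f_k,\tilde\nabla g_k$ are mini-batch gradients, and $\gamma=0$ gives mini-batch DBGD. The appeal of (2) is that the user does not have to fix a trade-off between the objectives. The same idea underlies GEM and A-GEM [7, 8], MGDA [9] and PCGrad [10].

The guarantees in [1, 3] use batches so large that the bias of the multiplier cannot accumulate. Over $K$ steps, the main theorem for SDBPG takes $K^2$ lower-level samples per step. The experiments in [1] take two or four. It is known that such methods can fail at a fixed batch size [5, 12], but these results give no general description of what they compute instead.

**Gap.** To our knowledge, no existing result identifies the trade-off that these methods reach in a long run. A natural guess is that a bias of order $1/N$ moves the answer by an amount that vanishes with $1/N$. We show that this guess is false.

**Contributions.**

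- **A selection theorem (Section 3).** For a class of rules containing SDBPG, DBGD, BLUR, GEM and MGDA, the output satisfies an averaged optimality condition for a quadratic program defined by the noise (Theorem 3.2). The result is global, and it allows nonconvex objectives and state-dependent, non-Gaussian noise. A local version covers general smooth surgery rules (Proposition 3.4).
- **Priority inversion (Sections 3 and 4.1).** When $\beta N\to0$, SDBPG finds stationary points of $f$ (Corollary 3.3). For convex problems its limit obeys an exact cubic law, whose two extremes are Problem (1) and the exchanged problem (Theorem 4.1).
- **The critical batch size (Section 4.2).** Let $S=\gamma+\nu^2/N_g$, where $\nu$ is the noise level and $N_g$ the lower-level batch size. For small $S$, the squared lower-level gradient is of order $\min\{1,(S/\beta)^{2/3}\}$ (Theorem 4.3). The lower bound holds on every instance in which the objectives conflict.

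**Table 1.** Long-run behavior with independent noise across objectives. The entry $\Sigma_{ii}$ is the variance of the noise of objective $i$ orthogonal to the gradients.

| Method | Outcome with mini-batches | Setting |
|---|---|---|
| SDBPG, DBGD, BLUR with $\beta N\to0$ | $\nabla f=0$ | Nonconvex (Cor. 3.3) |
| SDBPG with $\beta N\to b$, $\gamma N\to\bar\gamma$ | $b\lVert\nabla g\rVert^3=(\bar\gamma+\Sigma_{22})\lVert\nabla f\rVert$ | Convex (Thm. 4.1) |
| SDBPG with $S\le\beta$ | $\mathbb E\lVert\nabla g\rVert^2+S\asymp(S/\beta)^{2/3}$ | Nonconvex (Thm. 4.3) |
| A-GEM, mini-batch GEM | Stationary for the current task alone | Nonconvex (Cor. 3.3) |
| MGDA | Stationary for $\sum_i f_i/\nu_i^2$ | Nonconvex, proportional covariances (Cor. 3.3) |
| PCGrad, two tasks | $\lVert\nabla f_i\rVert^3\propto\Sigma_{ii}$ | Rest points (Prop. 3.4) |

### 1.1 Additional related work

**Bias of gradient surgery.** The closest earlier observation is due to Hsieh et al. [5]. They note that projecting against a very noisy gradient resembles a fixed mixture of the two gradients. Liu and Vicente [11] identify the bias of stochastic MGDA, and Zhou et al. [12] give examples of non-convergence. Gradient tracking [13] and independent sampling [14] were introduced to remove this bias, and are outside the class studied here. Experiments in [15, 16] found that multi-task optimizers often perform like fixed weighted sums. Our results give one mechanism for this.

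**Noise-induced drift.** SGD drifts along a manifold of minimizers [17, 18], at a speed that vanishes with the step size in gradient-flow time. The drift studied here belongs to the mean update, so it persists as the step size tends to zero. Its source is the attenuation of a regression coefficient by noise in the regressor [19].

## 2 Preliminaries

### 2.1 Assumptions and definitions

We consider $m\ge2$ objectives $f_1,\dots,f_m$. Problem (1) corresponds to $(f_1,f_2)=(f,g)$. Let $J(x)$ be the $n\times m$ matrix with columns $\nabla f_i(x)$. Matrix norms are Frobenius norms.

**Assumption 2.1.** Each $f_i$ is bounded below and has a bounded, Lipschitz gradient.

For Problem (1), $L_f,L_g>0$ are the Lipschitz constants and $G_f,C_g$ bound the gradients. For any function $V$ we write $\Delta_V=V(x_0)-\inf V$.

**Assumption 2.2.** An oracle call at $x$ returns $J(x)+\Xi$, where $\Xi$ is drawn afresh from a law that depends on $x$. We have $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^4\le\nu^4$, and the covariance of $\Xi$ is continuous in $x$.

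**Definition 2.1 (Projection rule).** Let $W\subset\mathbb R^m$ be a polyhedron of dimension $m-1$ whose affine hull misses the origin. Suppose its relative interior $\operatorname{ri}W$ contains a nonnegative vector $u_0$. Given $c\in\mathbb R^m$ and $\gamma\ge0$, let $\tilde J_k$ be the average of $N$ oracle outputs at $x_k$, and set

$$
\tilde w_k\in\operatorname*{arg\,min}_{w\in W}\ \|\tilde J_k(w-c)\|^2+\gamma\|w-c\|^2,\qquad d_k=\tilde J_k\tilde w_k,\qquad x_{k+1}=x_k-\eta d_k.\tag{3}
$$

The output $\hat x$ is drawn uniformly from $x_0,\dots,x_{K-1}$.

The minimum is attained because $W$ is polyhedral, and $d_k$ is unique. The main examples are:

- **SDBPG and DBGD:** $W=\{1\}\times\mathbb R_+$ and $c=(0,\beta)$.
- **BLUR**, the unclipped barrier of [6]: $W=\{1\}\times\mathbb R$, $c=(0,\beta)$ and $\gamma=0$.
- **GEM**, with current task $f_1$: $W=\{1\}\times\mathbb R_+^{m-1}$, $c=0$ and $\gamma=0$. The case $m=2$ is A-GEM.
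- **MGDA:** $W$ is the probability simplex, $c=0$ and $\gamma=0$.

Let $\mathcal T=\operatorname{span}(W-W)$, and define the Pareto-stationary set

$$
\mathcal P=\{x:\ J(x)w=0\text{ for some }w\in W\}.
$$

**Assumption 2.3.** There is $\sigma>0$ such that, for every $x$ and every unit vector $l\in\mathcal T$, the covariance of $\Xi l$ has at least $2m-1$ eigenvalues of size at least $\sigma^2$.

**Assumption 2.4.** The matrix $J(x)$ has rank $m-1$ at every $x\in\mathcal P$.

For Problem (1), these two assumptions say that the lower-level noise has at least three directions, and that $f$ and $g$ have no common stationary point. Under Assumption 2.4, each $x\in\mathcal P$ has a unique weight $w(x)\in W$ with $J(x)w(x)=0$.

**Stationarity metric.** Following [2], a point is $(\epsilon_f,\epsilon_g)$-stationary for (1) if $\|\nabla g\|^2\le\epsilon_g$ and $\|\nabla f+\lambda\nabla g\|^2\le\epsilon_f$ for some $\lambda\ge0$.

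## 3 Selection by noise

**Effect of sampling.** We begin with a heuristic. Take $\gamma=0$ and a point where $\nabla f=-\lambda\nabla g$. The barrier enforces $\langle\tilde\nabla g,d\rangle=\beta\|\tilde\nabla g\|^2$ for the *sampled* gradient. But $d$ contains $\lambda$ times the part of the lower-level noise orthogonal to $\nabla g$. If that part has variance $\nu_\perp^2/N$, then

$$
\mathbb E\langle\nabla g,d\rangle\approx\beta\|\nabla g\|^2-\lambda\nu_\perp^2/N.
$$

The second term is small, but only the first term opposes it. The iterates therefore slide along $\mathcal P$ until the two balance, however far away that is.

### 3.1 The noise problem

We consider a sequence of runs from a fixed $x_0$, indexed by the batch size, such that

$$
N\to\infty,\qquad \eta\to0,\qquad \frac{\eta K}{N}\to T\in(0,\infty],\qquad Nc\to\bar c\in\mathbb R^m,\qquad N\gamma\to\bar\gamma<\infty.\tag{4}
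$$

For $x\in\mathcal P$, let $Q(x)$ be the orthogonal projector onto $(\operatorname{range}J(x))^\perp$. Define

$$
\Sigma(x)=\mathbb E[\Xi^\top Q(x)\Xi],\qquad q_x(v)=\tfrac12v^\top(\Sigma(x)+\bar\gamma I)v-\langle J(x)\bar c,J(x)v\rangle.\tag{5}
$$

Since $Q(x)$ removes only $m-1$ dimensions, Assumption 2.3 gives

$$
l^\top\Sigma(x)l\ge\sigma^2\|l\|^2\qquad(l\in\mathcal T).\tag{6}
$$

Hence $q_x$ has a unique minimizer $w^\star(x)$ over $W$. When $\bar c=0$, this is the weight that rule (3) would return if the Gram matrix of the gradients were replaced by that of the orthogonal noise.

**Definition 3.1.** A bounded continuous map $u:\mathbb R^n\to W$ is *admissible* if $J(x)u(x)=\nabla V(x)$ for a function $V$ that is bounded below and has a Lipschitz gradient. We call $V$ its potential.

Every constant nonnegative $u\in W$ is admissible, with $V=\sum_iu_if_i$.

### 3.2 Convergence analysis

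The key step is a lower bound on the mean descent at scale $1/N$. It includes points where the multipliers are unbounded. Put

$$
\mathcal I(x,u)=\begin{cases}\langle\nabla q_x(w(x)),\,w(x)-u\rangle,&x\in\mathcal P,\\+\infty,&x\notin\mathcal P.\end{cases}
$$

**Lemma 3.1 (Mean descent).** Suppose Assumptions 2.1–2.4 and (4) hold. Let $x^N\to x$, and let $u^N\in W$ converge to $u\in\operatorname{ri}W$. If $d^N$ is the direction (3) at $x^N$ with batch size $N$, then

$$
\liminf_{N\to\infty}\ N\,\mathbb E\langle J(x^N)u^N,d^N\rangle\ \ge\ \mathcal I(x,u).
$$

**Theorem 3.2 (Selection by noise).** Suppose Assumptions 2.1–2.4 and (4) hold. Let the probability measure $\mu$ be a weak limit point of the laws of $\hat x$.

(a) We have $\mu(\mathcal P)=1$ and $\int\|w\|^2d\mu<\infty$.

(b) Every admissible $u$, with potential $V$, satisfies

$$
\int\langle\nabla q_x(w(x)),\,w(x)-u(x)\rangle\,d\mu(x)\le\frac{\Delta_V}{T}.\tag{7}
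$$

(c) If $w^\star$ agrees $\mu$-almost everywhere with an admissible map with potential $V$, then

$$
\int\|w-w^\star\|^2d\mu\le\frac{\Delta_V}{\sigma^2T}.
$$

In particular, for $T=\infty$ we have $\sum_iw_i^\star(x)\nabla f_i(x)=0$ for $\mu$-almost every $x$.

(d) The laws of $\hat x$ are tight, so limit points exist, whenever

$$
\liminf_{\|x\|\to\infty}\operatorname{dist}(0,J(x)W)>0.\tag{8}
$$

The proofs are in Appendices B and C.

**Corollary 3.3.** In Theorem 3.2, let $T=\infty$ and $\bar c=0$, and let the columns of $\Xi$ be independent.

(a) For SDBPG, DBGD and BLUR, $\mu$ is concentrated on $\{\nabla f=0\}$. For GEM and A-GEM, it is concentrated on $\{\nabla f_1=0\}$.

(b) For MGDA, suppose column $i$ of $\Xi$ has covariance $\nu_i^2A(x)$, with constants $\nu_i>0$ and a common matrix $A(x)$. Then $\mu$ is concentrated on the stationary points of $\sum_if_i/\nu_i^2$.

*Proof.* Independence gives $q_x(v)=\frac12\sum_i(\Sigma_{ii}(x)+\bar\gamma)v_i^2$. In (a), the minimizer over $W$ is $(1,0,\dots,0)$. In (b), $\Sigma_{ii}=\nu_i^2\operatorname{tr}(QA)$, so the minimizer is proportional to $(\nu_i^{-2})_i$. Both are constant and nonnegative, so Theorem 3.2(c) applies. ∎

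**Remark 3.1.** These weights depend neither on the starting point nor on the overall size of the noise. A larger batch only delays the selection. If MGDA uses batches of size $n_iN$, the weights become proportional to $n_i/\nu_i^2$, so relative batch sizes act as loss weights.

**Remark 3.2 (Time scale).** Inequality (15) below and the descent lemma give $\mathbb EV(x_K)\le V(x_0)+O(\eta K/N)$ for every potential $V$. Thus no potential increases appreciably while $\eta K\ll N$. The SDBPG theorem of [1] lies in that regime.

### 3.3 Other surgery rules

The same mechanism constrains the rest points of rules that are not of the form (3).

**Proposition 3.4.** Suppose Assumptions 2.1 and 2.2 hold and $J(x)$ has rank $m-1$. Let $d(\tilde J)$ be a measurable rule with $\|d(\tilde J)\|\le C\|\tilde J\|$. Assume that, for $\tilde J$ near $J(x)$,

$$
d=\tilde J\,w(\tilde J),\qquad\tilde J^\top d=\|d\|^2p(\tilde J),
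$$

with $w(\cdot)$ and $p(\cdot)$ continuous. Assume that their values $w,p$ at $J(x)$ satisfy $J(x)w=0$ and $\langle w,p\rangle=1$. If $x^N\to x$ and the mean direction at $x^N$ with batch size $N$ is zero, then

$$
\Sigma(x)w=(w^\top\Sigma(x)w)\,p.
$$

Here $\Sigma(x)$ is defined as in (5). The proof is in Appendix D.

Such a map $p$ exists whenever the weights are a nonvanishing $C^1$ function of $M=\tilde J^\top\tilde J$ and the rule returns zero at all nearby singular $M$. Indeed, Hadamard's lemma gives $Mw=\lambda_{\min}(M)p_0$ with $p_0$ continuous. Then $\langle w,p_0\rangle\ge\|w\|^2$, and we take $p=p_0/\langle w,p_0\rangle$.

For PCGrad with two conflicting gradients $v_1,v_2$, we have $w_i=1-\langle v_1,v_2\rangle/\|v_i\|^2$ and $p_i\propto\|v_i\|^2$. At opposite gradients $w_i\propto1/\|v_i\|$. With independent noise, the proposition therefore gives $\|\nabla f_i\|^3\propto\Sigma_{ii}$.

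## 4 Priority inversion in SDBPG

We now specialize to (2), with independent upper- and lower-level noise as in [1]. Suppose $\beta N\to b$. On $\mathcal P$, write $w(x)=(1,\lambda(x))$ and $\nu_\perp^2(x)=\Sigma_{22}(x)$. The solution of the noise problem is $w^\star=(1,\lambda^\star)$, where

$$
\lambda^\star(x)=\frac{b\,\|\nabla g(x)\|^2}{\bar\gamma+\nu_\perp^2(x)}.\tag{9}
$$

Thus sampling noise acts as an additional dual perturbation.

### 4.1 The exact limit for convex problems

Suppose that $f$ and $g$ are convex and coercive, that $f+g$ is strictly convex, and that $f$ and $g$ have no common minimizer. Either function may have many minimizers. Define

$$
x_{\rm bil}=\operatorname*{arg\,min}_{x\in\arg\min g}f(x),\qquad x_{\rm swap}=\operatorname*{arg\,min}_{x\in\arg\min f}g(x),\qquad z(\lambda)=\arg\min(f+\lambda g)
$$

for $0<\lambda<\infty$. Each of these points is unique.

**Theorem 4.1 (Exchange of the levels).** In this setting, let Assumptions 2.1–2.3 and (4) hold, with $T=\infty$ and $\beta N\to b\in(0,\infty)$. Then the laws of $\hat x$ are tight. Every limit point is concentrated on the set $\mathcal Z_b$ of points $x=z(\lambda)$ satisfying

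$$
b\,\|\nabla g(x)\|^3=\big(\bar\gamma+\nu_\perp^2(x)\big)\,\|\nabla f(x)\|.\tag{10}
$$

For fixed $\bar\gamma$, the set $\mathcal Z_b$ shrinks to $x_{\rm bil}$ as $b\to\infty$, and to $x_{\rm swap}$ as $b\to0$.

The proof is in Appendix E. The analyses in [1, 2] improve accuracy by decreasing $\beta$. Theorem 4.1 shows that doing so without increasing $N$ moves the method toward the exchanged problem.

### 4.2 Convergence results for every batch size

We now allow arbitrary batch sizes $N_f,N_g\ge1$. Set

$$
S=\gamma+\nu^2/N_g,\qquad\kappa=\tfrac23(\sigma/\nu)^6,\qquad s=\|\nabla g(x)\|^2.
$$

**Lemma 4.2.** Under Assumptions 2.1–2.3, the direction (2) at any point $x$ satisfies, for every $\Lambda\ge2\beta>0$,

$$
\mathbb E\langle\nabla f+\Lambda\nabla g,d\rangle\ge\frac12\mathbb E\|d\|^2+\frac\gamma4\mathbb E\tilde\lambda^2+\frac{\beta\Lambda}2s-\frac{\beta G_f^2}\Lambda-\Lambda^2S-\frac{\nu^2}{2N_f},\tag{11}
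$$

$$
\mathbb E\langle\nabla f,d\rangle\ge\frac{\kappa S\|\nabla f\|^2}{s+S}-\beta\|\nabla f\|\sqrt{s+S}-\frac{\nu^2}{4N_f}.\tag{12}
$$

When $\gamma=0$, the term $\gamma\mathbb E\tilde\lambda^2$ is read as zero.

**Theorem 4.3 (Inversion and error floor).** Suppose Assumptions 2.1–2.3 hold. Let $\beta\in(0,1]$, $\gamma\in[0,1]$ and $N_f\ge N_g$. Put $\Lambda=2\max\{1,(\beta/S)^{1/3}\}$, and assume

$$
\eta\le\frac1{2(L_f+\Lambda L_g)},\qquad\eta K\ge\frac1{\Lambda S}.
$$

(a) If $\beta\le S$, then

$$
\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(\frac{\beta^2}{S^2}+\frac1{\eta KS}+\eta+\frac{N_g}{N_f}\Big).
$$

(b) If the objectives conflict, meaning that $\|\nabla f\|^2+\|\nabla g\|^2\ge\rho^2>0$ everywhere, then

$$
C^{-1}\min\{1,(S/\beta)^{2/3}\}\ \le\ \mathbb E\|\nabla g(\hat x)\|^2+S\ \le\ C\min\{1,(S/\beta)^{2/3}\}.
$$

The constant $C$ depends only on $L_f,L_g,G_f,C_g,\Delta_f,\Delta_g,\nu,\sigma$ and, in (b), on $\rho$.

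The proofs are in Appendix F.

**Remark 4.1 (Inversion at a fixed batch size).** Run (2) with the values $\eta=\beta=K^{-1/4}$, $\gamma=1/K$ and $N_f=K$ from [1], but take any $N_g=o(K^{1/4})$. Part (a) gives $\mathbb E\|\nabla f(\hat x)\|^2\to0$. On a conflicting instance, it follows that $\mathbb E\|\nabla g(\hat x)\|^2\ge\rho^2-o(1)$.

**Remark 4.2 (Critical batch size).** Once $S$ is below a problem-dependent constant, the additive $S$ in part (b) can be dropped. Lower-level accuracy $O(\epsilon)$ is then attained exactly when

$$
\gamma+\nu^2/N_g=O(\beta\epsilon^{3/2}).
$$

**Remark 4.3 (Cost at the threshold).** With $\beta=\sqrt\epsilon$ and the critical batch size, (11) also gives $(O(\epsilon),O(\epsilon))$-stationarity in expectation. This takes $O(\epsilon^{-3})$ upper-level and $O(\epsilon^{-4})$ lower-level samples (Appendix F). The corresponding bounds are $(\epsilon^{-4},\epsilon^{-7})$ in [3], and at best $(\epsilon^{-4},\epsilon^{-6})$ under the rare-visit assumption of [1].

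## 5 Conclusion

Methods that compute objective weights from the current mini-batch let the noise determine their long-run trade-off. For SDBPG this can reverse the hierarchy, and the product of the barrier parameter and the batch size decides whether it does.

Theorem 3.2 gives no rate in $N$. When $w^\star$ has no potential, it gives only the averaged condition (7). Our results also do not cover noise that vanishes on the lower-level solution set, or rules that average gradients across iterations.

# Technical Appendix

## A Auxiliary lemmas

At a fixed point, write $\tilde J=J+\bar\Xi$, $Z=\sqrt N\,\bar\Xi$ and $Y=\sqrt N\,d$. The matrix $Z$ has the same covariance as $\Xi$. Expanding the fourth power of a sum of independent centered terms gives $\mathbb E\|Z\|^4\le3\nu^4$.

**Lemma A.1.** For every realization of the batch and every $u\in W$,

$$
\langle\tilde Ju,d\rangle\ge\|d\|^2+\langle\tilde Ju-d,\tilde Jc\rangle+\gamma\langle\tilde w-u,\tilde w-c\rangle,\tag{13}
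$$

$$
\langle Ju,d\rangle\ge\tfrac12\|d\|^2+\langle Ju,\tilde Jc\rangle-\tfrac12\|\bar\Xi u\|^2-\tfrac12\|\tilde Jc\|^2+\gamma\langle\tilde w-u,\tilde w-c\rangle.\tag{14}
$$

Under (4), for $u$ in a bounded subset of $W$, there is $C$ independent of $x$ and $N$ such that

$$
N\langle Ju,d\rangle\ge\tfrac12\|Y\|^2-C(1+\|Z\|^2).\tag{15}
$$

*Proof.* The optimality condition for (3) is

$$
\langle\tilde Ju-d,\ d-\tilde Jc\rangle+\gamma\langle u-\tilde w,\tilde w-c\rangle\ge0,
$$

which is (13). To obtain (14), subtract $\langle\bar\Xi u,d\rangle$, apply

$$
\langle\bar\Xi u+\tilde Jc,d\rangle\le\tfrac12\|d\|^2+\tfrac12\|\bar\Xi u+\tilde Jc\|^2,
$$

and expand the last square. For (15), use $\langle\tilde w-u,\tilde w-c\rangle\ge-\frac14\|u-c\|^2$ and the boundedness of $J$, $Nc$ and $N\gamma$. ∎

**Lemma A.2.** Let $Z$ be a centered Gaussian matrix whose covariance satisfies the bound in Assumption 2.3. Let $H\subset\mathbb R^n$ be a fixed subspace of dimension $m$. Almost surely, $Zl\notin H$ for every unit vector $l\in\mathcal T$.

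*Proof.* Fix a unit vector $l\in\mathcal T$. By eigenvalue interlacing, the covariance of the projection of $Zl$ onto $H^\perp$ has at least $m-1$ eigenvalues of size at least $\sigma^2$. Hence $\mathbb P(\operatorname{dist}(Zl,H)\le t)\le Ct^{m-1}$.

The unit sphere of $\mathcal T$ has a $t$-net of size at most $Ct^{-(m-2)}$. If $\|Z\|\le R$ and $Zl\in H$ for some unit $l$, then some net point $l'$ has $\operatorname{dist}(Zl',H)\le Rt$. This event has probability at most $CR^{m-1}t$. Let $t\to0$, and then $R\to\infty$. ∎

## B Proof of Lemma 3.1

Pass to a subsequence along which the lower limit is attained. Write $J_N=J(x^N)$ and $J=J(x)$, and put

$$
R_N=N\langle J_Nu^N,d^N\rangle.
$$

By Assumption 2.2 and Lyapunov's central limit theorem, $Z_N$ converges in law to a Gaussian matrix $Z$ with the covariance of $\Xi$ at $x$. By Skorokhod's representation theorem, we may assume that $Z_N\to Z$ almost surely. Then $\tilde J_N\to J$.

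Since $\mathbb E\|Z_N\|^2\to\mathbb E\|Z\|^2$, inequality (15) and Fatou's lemma give

$$
\liminf\mathbb ER_N\ge\mathbb E\liminf R_N.
$$

It remains to bound the lower limit on each sample path.

**Case 1: $x\notin\mathcal P$.** Choose $m$-dimensional subspaces $H_N\supset\operatorname{range}J_N$. Along a deterministic subsequence, they converge to a subspace $H$. Work on the event of Lemma A.2, and suppose that $Y_N$ is bounded along some subsequence.

If $\tilde w_N$ had a limit point $w$ along that subsequence, then $w\in W$ and $Jw=\lim d^N=0$. This contradicts $x\notin\mathcal P$. So $\|\tilde w_N\|\to\infty$, and we may assume that $\tilde w_N/\|\tilde w_N\|$ converges to a unit vector $l\in\mathcal T$.

Now $Y_N-Z_N\tilde w_N=\sqrt NJ_N\tilde w_N$ lies in $H_N$. Dividing by $\|\tilde w_N\|$ and passing to the limit gives $Zl\in H$, which is again a contradiction. Thus $\|Y_N\|\to\infty$ almost surely, and $R_N\to\infty$ by (15).

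**Case 2: $x\in\mathcal P$.** Put $w=w(x)$ and $Q=Q(x)$. The kernel of $J$ is $\mathbb Rw$, and $w\notin\mathcal T$ because the affine hull of $W$ misses the origin. So $J$ is injective on $\mathcal T$, and $J\mathcal T=\operatorname{range}J$. In particular, the projectors $Q_N$ onto $(J_N\mathcal T)^\perp$ converge to $Q$.

Comparing the objective of (3) at $\tilde w_N$ and at $w$ shows that $\tilde J_N(\tilde w_N-c)\to0$. Hence $d^N\to0$ and $\tilde J_N(\tilde w_N-w)\to0$. Since $\tilde w_N-w\in\mathcal T$, we get $\tilde w_N\to w$. We also have

$$
Q_NY_N=y_N+Q_NZ_N\tilde w_N,\qquad y_N=\sqrt N\,Q_NJ_Nw,
$$

where $y_N$ is deterministic. If $\|y_N\|\to\infty$ along a subsequence, then $R_N\to\infty$ along it by (15), and we are done. Otherwise we may assume that $y_N\to y$, so that $Q_NY_N\to y+QZw$.

We next cancel the noise in the range of $J$ by moving the test vector. Choose the random vector $l\in\mathcal T$ with $Jl=-(I-Q)Zu$, and set $v_N=u^N+l/\sqrt N$. Since $u\in\operatorname{ri}W$, we have $v_N\in W$ for large $N$ on each sample path. Moreover,

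$$
\tilde J_Nv_N=J_Nu^N+\frac{r_N}{\sqrt N},\qquad r_N=Z_Nu^N+\tilde J_Nl\ \longrightarrow\ QZu.
$$

Inequality (13) holds on each sample path, so we may apply it with $v_N$. Multiplying by $N$ gives

$$
R_N\ge\|Y_N\|^2-\langle r_N,Y_N\rangle+\langle Ju,J\bar c\rangle+\bar\gamma\langle w-u,w\rangle+o(1).
$$

Splitting $Y_N$ along $Q_N$ and $I-Q_N$, we find

$$
\|Y_N\|^2-\langle r_N,Y_N\rangle\ge\|Q_NY_N\|^2-\langle r_N,Q_NY_N\rangle-\tfrac14\|(I-Q_N)r_N\|^2.
$$

The last term tends to zero. Therefore

$$
\liminf R_N\ge\|y+QZw\|^2-\langle QZu,\,y+QZw\rangle+\langle Ju,J\bar c\rangle+\bar\gamma\langle w-u,w\rangle.
$$

Since $Jw=0$, the expectation of the right side is

$$
\|y\|^2+\big\langle w-u,\ (\Sigma(x)+\bar\gamma I)w-J^\top J\bar c\big\rangle\ \ge\ \mathcal I(x,u).\qquad∎
$$

## C Proof of Theorem 3.2

Let $u$ be admissible, and let its potential $V$ have an $L$-Lipschitz gradient. Define $h_N(x)=N\,\mathbb E\langle J(x)u(x),d\rangle$, where $d$ is the direction at $x$. By (15), $\mathbb E\|d\|^2$ is bounded, and

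$$
h_N\ge-C,\qquad N\,\mathbb E\|d\|^2\le2h_N+C.
$$

Sum the descent inequality $V(x_{k+1})\le V(x_k)-\eta\langle\nabla V(x_k),d_k\rangle+\frac{L\eta^2}2\|d_k\|^2$ and take expectations. This yields

$$
(1-L\eta)\,\mathbb Eh_N(\hat x)\le\frac{N\Delta_V}{\eta K}+C\eta.\tag{16}
$$

Suppose first that $u$ takes values in $\operatorname{ri}W$. Along the subsequence defining $\mu$, represent the outputs so that they converge almost surely. Lemma 3.1, Fatou's lemma and (16) then give

$$
\int\mathcal I(x,u(x))\,d\mu\le\Delta_V/T.\tag{17}
$$

**(a)** Take $u\equiv u_0$. The vectors $\nabla q_x(u_0)$ are bounded, so (6) gives $\mathcal I(x,u_0)\ge\frac{\sigma^2}2\|w(x)-u_0\|^2-C$ on $\mathcal P$. Off $\mathcal P$ the integrand is infinite. Both claims follow from (17).

**(b)** For $\theta\in(0,1)$, the map $(1-\theta)u+\theta u_0$ is admissible and takes values in $\operatorname{ri}W$. Its potential has gap at most $(1-\theta)\Delta_V+\theta\Delta_{V_0}$, where $V_0$ is the potential of $u_0$. Apply (17) and let $\theta\to0$. The limit is justified because the integrand is affine in $\theta$ and integrable by (a).

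**(c)** Optimality of $w^\star$ gives $\langle\nabla q_x(w^\star),w-w^\star\rangle\ge0$. With (6), this implies

$$
\langle\nabla q_x(w),w-w^\star\rangle\ge\sigma^2\|w-w^\star\|^2.
$$

Now apply (7).

**(d)** Take $u\equiv u_0$ and any sequence with $\|x^N\|\to\infty$. Every subsequence has a further subsequence along which $J(x^N)$ and the noise covariances converge. By (8), the limit $J$ satisfies $0\notin JW$. Case 1 of Appendix B uses only these facts and the eigenvalue bound, which passes to the limit. Hence $h_N(x^N)\to\infty$.

If the laws were not tight, there would be $\delta>0$ and radii $\varrho_N\to\infty$ with $\mathbb P(\|\hat x\|>\varrho_N)\ge\delta$ along a subsequence. Since $h_N\ge-C$, this would force $\mathbb Eh_N(\hat x)\to\infty$, contradicting (16). ∎

## D Proof of Proposition 3.4

Write $J=J(x)$ and $J_N=J(x^N)$, and let $A_N=\{\|Z_N\|\le N^{3/8}\}$. The fourth-moment bound gives $\mathbb P(A_N^c)=O(N^{-3/2})$ and $N\,\mathbb E[\|\tilde J_N\|^2\mathbf 1_{A_N^c}]\to0$. On $A_N$, the matrix $\tilde J_N$ converges to $J$ uniformly. Since $\mathbb Ed=0$,

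$$
\mathbb E[Z_N^\top Y_N]=N\,\mathbb E[\tilde J_N^\top d]=\mathbb E\|Y_N\|^2\,(p+o(1))+o(1).\tag{18}
$$

Take the inner product with $w$ and apply the Cauchy–Schwarz inequality. This shows that $Y_N$ is bounded in $L^2$.

On $A_N$ we have $\tilde J_N^\top Y_N=N^{-1/2}\|Y_N\|^2p(\tilde J_N)$. Hence $J^\top Y_N\to0$, and so $(I-Q)Y_N\to0$, in probability.

Let $Q_N$ be the projector onto $(J_Nw^\perp)^\perp$, so that $Q_N\to Q$. On $A_N$, write $w(\tilde J_N)=t_Nw+l_N$ with $l_N\perp w$. Then $t_N\to1$, $l_N\to0$, and

$$
Q_NY_N=t_Ny_N+Q_NZ_Nw(\tilde J_N),\qquad y_N=\sqrt N\,Q_NJ_Nw.
$$

The deterministic vectors $y_N$ are bounded, because $Y_N$ and $Z_N$ are tight. Thus $Y_N-y_N-QZ_Nw$ is bounded in $L^2$ and tends to zero in probability. Its product with $Z_N^\top$ is bounded in $L^{4/3}$, and therefore tends to zero in mean.

It follows that $\mathbb E[Z_N^\top Y_N]\to\Sigma(x)w$. By (18), this limit is a multiple of $p$. The identity $\langle w,p\rangle=1$ determines the factor. ∎

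## E Proof of Theorem 4.1

Convexity and coercivity give $a>0$ such that $\langle\nabla f(x),x\rangle\ge a\|x\|$ and $\langle\nabla g(x),x\rangle\ge0$ for large $\|x\|$. So (8) holds, the laws are tight, and $\mathcal P$ is bounded. Moreover,

$$
\mathcal P=\arg\min f\ \cup\ \{z(\lambda):0<\lambda<\infty\}.
$$

On this set $\nabla g\ne0$, since otherwise $f$ and $g$ would have a common minimizer. Hence Assumption 2.4 holds.

**The path.** Set $z(0)=x_{\rm swap}$ and $z(\infty)=x_{\rm bil}$. The map $z$ is continuous on $(0,\infty)$ by boundedness and uniqueness. Comparing $z(\lambda)$ with $x_{\rm swap}$ gives

$$
g(z(\lambda))\le g(x_{\rm swap}),\qquad f(z(\lambda))\le\min f+\lambda\big(g(x_{\rm swap})-\min g\big).
$$

This proves continuity at $0$. Continuity at $\infty$ follows symmetrically.

Distinct values of $\lambda\in(0,\infty)$ give distinct points, because $\nabla g\ne0$. Adding the two strict optimality inequalities shows that $g(z(\lambda))$ is strictly decreasing. Thus $g$ maps the arc $z([0,\infty])$ homeomorphically onto $[\min g,\,g(x_{\rm swap})]$.

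**The test map.** The function $\lambda^\star$ in (9) is continuous on this arc, once we give it the value zero at $x_{\rm bil}$. Define $\ell(g(x))=\lambda^\star(x)$ on the arc, and extend $\ell$ by constants outside the interval.

For any bounded Lipschitz function $\tilde\ell\ge0$, the map $(1,\tilde\ell\circ g)$ is admissible, with potential $f+\int_{\min g}^{g}\tilde\ell$. Approximate $\ell$ uniformly by such functions in (7). We obtain

$$
\int(\bar\gamma+\nu_\perp^2)\,(\lambda-\lambda^\star)\,(\lambda-\ell\circ g)\,d\mu\le0.
$$

On $\arg\min f$ we have $\lambda=0$, $\lambda^\star>0$ and $\ell\circ g=\lambda^\star(x_{\rm swap})>0$, so the integrand is positive. On the rest of $\mathcal P$ it equals $(\bar\gamma+\nu_\perp^2)(\lambda-\lambda^\star)^2$. Hence $\mu$ is concentrated on the points $z(\lambda)$ with $\lambda=\lambda^\star$. Since $\lambda=\|\nabla f\|/\|\nabla g\|$ there, this is (10).

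**The two extremes.** On $\mathcal Z_b$ we have $\lambda\le bC_g^2/\sigma^2$, which proves the claim for $b\to0$. We also have $\|\nabla g\|^3\le(\bar\gamma+\nu^2)G_f/b$. The only zero of $\nabla g$ on the compact arc is $x_{\rm bil}$, which proves the claim for $b\to\infty$. ∎

## F Proofs for Section 4.2

Write $\tilde\nabla f=\nabla f+\zeta$ and $\tilde\nabla g=\nabla g+\xi$.

**Proof of (11).** Take expectations in (14), with $u=(1,\Lambda)$ and $c=(0,\beta)$. Using $\beta\le\Lambda/2$, the last four terms are bounded as follows:

$$
\begin{aligned}
\mathbb E\langle Ju,\tilde Jc\rangle&=\beta\langle\nabla f,\nabla g\rangle+\beta\Lambda s\ge\tfrac34\beta\Lambda s-\beta G_f^2/\Lambda,\\
\tfrac12\mathbb E\|\bar\Xi u\|^2&\le\frac{\nu^2}{2N_f}+\frac{\Lambda^2\nu^2}{2N_g},\\
\tfrac12\mathbb E\|\tilde Jc\|^2&\le\tfrac14\beta\Lambda s+\frac{\Lambda^2\nu^2}{8N_g},\\
\gamma(\tilde\lambda-\Lambda)(\tilde\lambda-\beta)&\ge\gamma\big(\tilde\lambda^2-\tfrac32\Lambda\tilde\lambda\big)\ge\gamma\big(\tfrac14\tilde\lambda^2-\tfrac34\Lambda^2\big).
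\end{aligned}
$$

Combining them proves (11). ∎

**Proof of (12).** We may assume that $\nabla f\ne0$. Let $r=(\|\tilde\nabla g\|^2+\gamma)^{1/2}$ and $e=\tilde\nabla g/r$, with $e=0$ if $r=0$. Put $a=\langle e,\nabla f\rangle$, $a_-=[-a]_+$ and $t=\langle e,\zeta\rangle$. Then $d=\tilde\nabla f+[\beta r-a-t]_+e$, and

$$
a[\beta r-a-t]_+\ge-a_-\big(\beta r+a_--t+[t-a_-]_+\big)\ge-a^2-\beta ra_-+a_-t-\tfrac14t^2.
$$

Independence gives $\mathbb E[a_-t]=0$. Also $\mathbb Et^2\le\nu^2/N_f$ and $\mathbb E[ra_-]\le\|\nabla f\|\sqrt{s+S}$. Hence

$$
\mathbb E\langle\nabla f,d\rangle\ge\mathbb E\big[\|\nabla f\|^2-a^2\big]-\beta\|\nabla f\|\sqrt{s+S}-\frac{\nu^2}{4N_f}.
$$

Let $\Pi$ be the projector onto $\nabla f^\perp$, and let $X=(\|\Pi\tilde\nabla g\|^2+\gamma)^{1/2}$. Then $r^2(\|\nabla f\|^2-a^2)=\|\nabla f\|^2X^2$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\big[\|\nabla f\|^2-a^2\big]\ge\|\nabla f\|^2\,\frac{(\mathbb EX)^2}{\mathbb Er^2}\ge\|\nabla f\|^2\,\frac{(\mathbb E\|\Pi\tilde\nabla g\|)^2+\gamma}{s+S}.
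$$

Since $\|\Pi\nabla g\|\le\mathbb E\|\Pi\tilde\nabla g\|$, we have $\mathbb E\|\Pi\tilde\nabla g\|\ge\frac12\mathbb E\|\Pi\xi\|$. By Hölder's inequality and Assumption 2.3,

$$
(\mathbb E\|\Pi\xi\|)^2\ge\frac{(\mathbb E\|\Pi\xi\|^2)^3}{\mathbb E\|\Pi\xi\|^4}\ge\frac{(2\sigma^2/N_g)^3}{3\nu^4/N_g^2}=\frac{4\kappa\nu^2}{N_g}.
$$

As $\kappa\le1$, we conclude that $(\mathbb E\|\Pi\tilde\nabla g\|)^2+\gamma\ge\kappa S$. This proves (12). ∎

**Proof of Theorem 4.3.** Expectations now include the uniformly drawn iteration. We use the potential $f+\Lambda g$, as [1] does for its penalty-regularized variant. Summing its descent inequality and applying (11) gives

$$
\mathbb E\Big[\frac14\|d\|^2+\frac\gamma4\tilde\lambda^2+\frac{\beta\Lambda}2s\Big]\le E:=\frac{\Delta_f+\Lambda\Delta_g}{\eta K}+\frac{\beta G_f^2}\Lambda+\Lambda^2S+\frac{\nu^2}{2N_f}.\tag{19}
$$

This holds for all batch sizes, whenever $\Lambda\ge2\beta$ and $\eta\le1/(2(L_f+\Lambda L_g))$. Summing the descent inequality for $f$, and applying (12) and (19), gives

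$$
\mathbb E\Big[\frac{\kappa S\|\nabla f\|^2}{s+S}-\beta\|\nabla f\|\sqrt{s+S}\Big]\le E':=\frac{\Delta_f}{\eta K}+2L_f\eta E+\frac{\nu^2}{4N_f}.\tag{20}
$$

The hypotheses of the theorem imply

$$
\beta\le\Lambda^3S/8,\qquad \nu^2/N_f\le S,\qquad 1/(\eta K)\le\Lambda S,\qquad \eta\le1/(2\Lambda L_g).
$$

Therefore $E\le C\Lambda^2S$ and $E'\le C\Lambda S$.

*Part (a).* Here $\Lambda=2$, so $E'/S\le C\big(1/(\eta KS)+\eta+N_g/N_f\big)$. Young's inequality gives

$$
\beta\|\nabla f\|\sqrt{s+S}\le\frac{\kappa S\|\nabla f\|^2}{2(s+S)}+\frac{\beta^2(s+S)^2}{2\kappa S}.
$$

Insert this in (20), divide by $S$, and use $s+S\le C_g^2+1+\nu^2$.

*Part (b).* Put $y=\Lambda^2(\mathbb Es+S)$. We must bound $y$ above and below by positive constants.

If $\beta<S$, then $\Lambda=2$ and $y\le4(C_g^2+1+\nu^2)$. If $\beta\ge S$, then $\beta=\Lambda^3S/8$. In that case (19) gives $\mathbb Es\le C\Lambda^{-2}$, and $\Lambda^2S=8\beta/\Lambda\le4$. This proves the upper bound.

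For the lower bound, conflict implies $\|\nabla f\|^2/(s+S)\ge\rho^2/(s+S)-1$. Apply Jensen's inequality to both terms of (20) and divide by $\Lambda^2S$. The result is

$$
\frac{\kappa\rho^2}{y}\le C+\frac{G_f}8\sqrt y,
$$

so $y$ is bounded away from zero. ∎

**Proof of Remark 4.3.** For $\epsilon\le1$, apply (19) with

$$
\beta=\sqrt\epsilon,\quad\Lambda=\frac2{\sqrt\epsilon},\quad N_f=\lceil\epsilon^{-1}\rceil,\quad N_g=K=\lceil\epsilon^{-2}\rceil,\quad\gamma=\frac{\nu^2}{N_g},\quad\eta=\frac1{2(L_f+\Lambda L_g)}.
$$

Then $E=O(\epsilon)$ and $\mathbb E\|\nabla g(\hat x)\|^2\le E$.

Let $\mathbb E_k$ denote expectation given $x_k$, and set $\lambda_k=\mathbb E_k\tilde\lambda_k\ge0$. Then

$$
\nabla f(x_k)+\lambda_k\nabla g(x_k)=\mathbb E_kd_k-\mathbb E_k[\tilde\lambda_k\xi_k].
$$

By the Cauchy–Schwarz inequality, the squared norm of this vector is at most $2\mathbb E_k\|d_k\|^2+2\gamma\mathbb E_k\tilde\lambda_k^2$. By (19), its average is at most $8E=O(\epsilon)$. The sample counts are $KN_f=O(\epsilon^{-3})$ and $KN_g=O(\epsilon^{-4})$. ∎
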